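# NEARLY MINIMAL TENSOR RANK-ONE DECOMPOSITIONS FOR EVERY FUNCTION OF A SUM

Claude

*Autonomous unpublished manuscript*

We study the tensor rank of the probability table of $Y=f_0(X_1+\dots+X_m)$, where $m\ge2$, the parent $X_i$ takes the values $0,\dots,r_i$, and $f_0$ is any nonconstant function. Savicky and Vomlel bounded this rank by the number of values of the sum and showed that the identity attains the bound. For every $f_0$, over the real and the complex numbers, we give a lower and an upper bound that differ by at most $\max_i r_i$, however many parents there are. The bounds are expressed through linear recurrences satisfied by the level sets of $f_0$. They coincide when all parents are binary, and also when the parents have at most three states and $Y$ has at least four. For parents with a common range, we derive the real rank of modular and saturated addition and, under restrictions on the parameters, of monotone, threshold and exactly-$\tau$ functions.

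*Keywords:* graphical probabilistic models, tensor rank, Hankel tensors, linear recurrences

*AMS Subject Classification:* 15A69, 68T37

## 1. INTRODUCTION

The conditional probability table (CPT) of a node in a Bayesian network grows exponentially with the number of its parents. If the table is a sum of a few rank-one tensors, it can be replaced by one auxiliary variable with a state for each summand [2, 10]. The rank of the table is the smallest possible number of these states.

Let $m\ge2$ and $\mathcal X_i=\{0,\dots,r_i\}$, where $r_1\ge\dots\ge r_m\ge1$. Put $N=r_1+\dots+r_m$. Let $f_0$ map $\{0,\dots,N\}$ onto a set $\mathcal Y$ with $|\mathcal Y|\ge2$, and let
$$\psi_f(x,y)=I\big(y=f_0(x_1+\dots+x_m)\big),$$
where $I(\cdot)$ is the indicator of a condition. Savicky and Vomlel [10, Lemma 1 and Theorem 3] proved that
$$|\mathcal Y|\le\operatorname{rank}(\psi_f)\le N+1. \tag{1}$$
This settles the case of the identity. For a fixed number of output values, however, the gap in (1) grows with $m$. We reduce the gap to at most $r_1$.

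We work over $\mathbb K=\mathbb R$, as in [10], or over $\mathbb K=\mathbb C$. Let $F_d$ be the space of forms of degree $d$ in variables $z,w$, with $F_d=0$ for $d<0$. A vector indexed by $\{0,\dots,d\}$ is identified with the linear functional on $F_d$ that sends $z^tw^{d-t}$ to the entry with index $t$.

A sequence $h(0),\dots,h(N)$ is further identified with the *Hankel tensor* $h(x_1+\dots+x_m)$. This tensor is the multilinear form $(v_1,\dots,v_m)\mapsto h(v_1\cdots v_m)$ on $F_{r_1}\times\dots\times F_{r_m}$. Let $H$ be the space of all Hankel tensors. The slices of $\psi_f$ span the subspace
$$L=\operatorname{span}\{I(f_0(\cdot)=y):y\in\mathcal Y\}\subseteq H,\qquad \dim L=|\mathcal Y|.$$

**Definition 1. Order.** A nonzero form $g=\sum_jg_jz^jw^{d-j}$ *annihilates* $h\in H$ if $h(gF_{N-d})=0$, that is, if
$$\sum_jg_j\,h(t+j)=0\qquad\text{for }0\le t\le N-d.$$
The space of all such $h$ is denoted by $g^\perp$. For $d>N$ it is $H$. The *order* $\ell(M)$ of a subspace $M\subseteq H$ is the least degree of a form $g$ with $M\subseteq g^\perp$.

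**Definition 2. Cover.** For $\ell\ge1$ let $u(\ell)=\sum_{i=2}^m\min(r_i,\ell-1)$. A *cover* is a list of nonzero subspaces $M_1,\dots,M_k$ of $H$ such that
$$L\subseteq M_1+\dots+M_k\qquad\text{and}\qquad\sum_a(\ell(M_a)-1)<r_2 .$$
Its *cost* is $\sum_a\big(\dim M_a+u(\ell(M_a))\big)$. The least cost of a cover is denoted by $\lambda$.

**Remark.** A geometric sequence $(\alpha^t)_t$ spans a space of order one, which costs one. Any $N+1$ such sequences with distinct ratios span $H$, so $\lambda\le N+1$. This cover is the Vandermonde construction of [10].

**Example 1.** Let $f_0(t)=\min(t,2)$ and $r_2\ge2$. The form $z^2$ annihilates the span of $I(t=0)$ and $I(t=1)$, and $z-w$ annihilates the constants. These two spaces form a cover of cost $(2+(m-1))+1=m+2$.

Finally, put
$$\varepsilon=\min(1,r_2-1),\qquad \sigma=|\mathcal Y|+N-r_1-\varepsilon .$$
Our main result, Theorem 1, replaces (1) by
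$$\min\{\lambda,\sigma\}\ \le\ \operatorname{rank}(\psi_f)\ \le\ \min\{\lambda+\max(r_2-2,0),\ N+1\}. \tag{2}$$

Section 2 illustrates the effect on inference and reviews earlier work. Section 3 proves (2) and derives exact ranks from it. Section 4 compares some of these ranks with the numerical estimates in [10].

## 2. FUNCTIONS OF A SUM AND PROBABILISTIC INFERENCE

Consider a network consisting of $Y$ and its parents. A decomposition of length $s$ gives a junction tree of total size $s(|\mathcal Y|+\sum_i|\mathcal X_i|)$, so the size is proportional to the length. Table 1 shows real ranks for ten parents with values $0,\dots,9$. The Vandermonde construction is more than seven times too long in the first two rows. In the last two rows, no real decomposition improves on it by much.

**Table 1.** Real ranks for $m=10$ and $r_i=9$.

| $f_0(t)$ | bounds (1) | rank | proved in |
|---|---|---|---|
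| $\min(t,2)$ | 3 to 91 | 12 | Theorem 3 |
| $t \bmod 3$ | 3 to 91 | 12 | Theorem 3 |
| $I(t\ge45)$ | 2 to 91 | 83 | Theorem 5 |
| $\lfloor t/5\rfloor$ | 19 to 91 | 90 | Theorem 4 |

The closest earlier theorems concern a single Hankel tensor with equal ranges, which corresponds to one observed state of $Y$. For binary parents, Vomlel [11] and Vomlel and Tichavský [12] studied the tensors of threshold and exactly-$\tau$ functions. Zhang, Huang and Qi [14] proved that the rank of a binary symmetric tensor equals its symmetric rank. Nie and Ye [8] found the rank of generic complex Hankel tensors with three or an even number of indices. A manuscript of Holden, which we know from the account in [5, Sections 4 and 5], gives the complex rank of every Hankel tensor with equal ranges.

Li [6] treated real Hankel tensors with $m\ge3$ and $r_i=r$. He bounded their rank by $(m-1)r+1$ and by a cost attached to an annihilating form, which is a one-slice precursor of Definition 2. He also proved that rank and symmetric rank agree when the rank is below $(m-1)r+1$. For several binary forms at once, Gałązka, Jung and Moon [3] give a criterion for the simultaneous Waring rank. In our terms, that rank allows only Vandermonde summands.

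We treat the whole CPT, with unequal ranges and unrestricted summands. Several of our tools come from elsewhere. The algebra in Lemma 3 and the exclusion of its nilpotent elements follow Holden and Li [5, Section 5]. The underlying transformation comes from linear versions of Kneser's addition theorem [1, 4]. Splitting a decomposition into matroid components, and building a component one circuit at a time, is the method of Lovitz and Petrov [7]. Components modulo a subspace also appear in [6, Lemma 5.1].

The main new step is Lemma 6. It bounds the dimension spanned by the summands *modulo all Hankel tensors*. The number $|\mathcal Y|$ can then be added to this bound, which is what makes $\sigma$ reach $N+1$.

## 3. MINIMAL AND NEARLY MINIMAL DECOMPOSITIONS

By the definition of rank, $\operatorname{rank}(\psi_f)$ is the least number of rank-one tensors $\varrho_b=\otimes_{i=1}^m\varphi_{i,b}$ whose span contains $L$. We call a subspace of $H$ *short* if its order is at most $r_2$, and *long* otherwise. We begin with standard facts about annihilators.

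**Lemma 1.**

(i) If $\deg g\le N+1$, then $\dim g^\perp=\deg g$. If $\deg\operatorname{lcm}(g,g')\le N+1$, then
$$g^\perp+g'^\perp=\operatorname{lcm}(g,g')^\perp,\qquad g^\perp\cap g'^\perp=\gcd(g,g')^\perp .$$

(ii) A one-dimensional subspace of $H$ has order at most $N/2+1$.

(iii) A short space $M$ has an annihilator $g_M$ of degree $\ell(M)$ that divides all its annihilators of degree at most $r_2$.

(iv) If $M\subseteq H$ lies in the span of tensors $\varrho_b$, then their second factors $\varphi_{2,b}$ span a space of dimension at least $\min(\ell(M),r_2+1)$.

*Proof.* (i) The multiples of $g$ have codimension $\deg g$ in $F_N$. The common multiples of $g$ and $g'$ are the multiples of their lcm, which gives the formula for the sum. The intersection contains $\gcd(g,g')^\perp$ and has the same dimension.

(ii) For $d=\lfloor N/2\rfloor+1$, Definition 1 imposes fewer than $d+1$ linear equations on $g$.

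(iii) Since $2r_2\le N$, part (i) shows that the gcd of two annihilators of degree at most $r_2$ is an annihilator.

(iv) If all $\varphi_{2,b}$ vanish at $v\in F_{r_2}$, then $h(vF_{N-r_2})=0$ for every $h\in M$. Hence $v=0$ if $M$ is long, and $v\in g_MF_{r_2-\ell(M)}$ if $M$ is short. □

An invertible linear substitution in $z,w$ respects products. It therefore preserves Hankel tensors, rank-one tensors and orders. So, when we work with one form $g$ of degree at most $N+1$, we may assume that $w$ does not divide $g$ and set $w=1$. Then $g^\perp$ is the dual space of $\mathbb K[z]/(g)$.

Our upper bounds use the interpolation of [10] after reduction modulo $g$. For the second assertion below, compare [6, Proposition 3.3].

**Lemma 2.** A nonzero space $M\subseteq H$ of order $\ell$ lies in the span of $\min(r_1+1,\ell)+u(\ell)$ rank-one tensors. If $\dim M=1$, then $1+u(\ell)$ tensors suffice.

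*Proof.* Let $g$ be an annihilator of degree $\ell$, and let $\bar v_i$ be the remainder of $v_i$ modulo $g$. It depends linearly on $v_i$ and has degree at most $\min(r_i,\ell-1)$. Interpolate $\bar v_1\cdots\bar v_m$ at $\min(r_1+1,\ell)+u(\ell)$ distinct points $\alpha_b$, with Lagrange polynomials $\Lambda_b$. For every $h\in M$,
$$h(v_1\cdots v_m)=\sum_bh(\Lambda_b)\prod_{i=1}^m\bar v_i(\alpha_b).$$
For a single $h$, interpolate only $\bar v_2\cdots\bar v_m$, at $1+u(\ell)$ points. This gives
$$h(v_1\cdots v_m)=\sum_bh(\bar v_1\Lambda_b)\prod_{i=2}^m\bar v_i(\alpha_b).\qquad\square$$

### 3.1. Rank-one tensors modulo Hankel tensors

Let $E=(\varrho_b)$ be a finite family of nonzero rank-one tensors, which we identify with its index set. Define
$$R(E)=\Big\{c\in\mathbb K^E:\sum_bc_b\varrho_b\in H\Big\},\qquad M(E)=H\cap\operatorname{span}E,\qquad \ell(E)=\ell(M(E)).$$
We call $E$ short or long according as $M(E)$ is. Let $q(E)$ be the dimension of the span of $E$ modulo $H$. Then
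$$|E|=q(E)+\dim R(E)\ \ge\ q(E)+\dim M(E). \tag{3}$$

We use the matroid of the tensors $\varrho_b$ modulo $H$. A *circuit* is a minimal dependent subfamily. A nonempty family $E$ is *connected* if, for each nonempty proper subfamily $D$, some circuit meets both $D$ and $E\setminus D$. Equivalently, for no such $D$ is $R(E)$ closed under setting the coordinates outside $D$ to zero. We need the following standard facts [9].

- The space $R(E)$ is spanned by vectors whose supports are circuits. A circuit $D$ has $\dim R(D)=1$ and $|D|=q(D)+1$.
- Singletons and circuits are connected. So is the union of two intersecting connected families.
- The family $E$ is the disjoint union of its connected components $E_a$, and $R(E)=\bigoplus_aR(E_a)$. Hence $q(E)=\sum_aq(E_a)$ and $M(E)=\sum_aM(E_a)$.

Write $[j]=\{1,\dots,j\}$. For nonempty $J\subseteq[m]$ put $N_J=\sum_{i\in J}r_i$. Let $q_J(E)$ be the dimension spanned by the tensors $\otimes_{i\in J}\varphi_{i,b}$ modulo the Hankel tensors in the factors $J$. It does not increase when we pass to a subfamily.

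For a connected $E$, choose an annihilator $g$ of $M(E)$ of degree $\ell=\ell(E)$. Form the commutative algebra
$$B=B_0\times\mathbb K^E,\qquad B_0=\mathbb K[z]/(g),$$
where $B_0=0$ if $\ell=0$. Consider its subspaces
$$S_i=\big\{\big(v\bmod g,\ (\varphi_{i,b}(v))_{b\in E}\big):v\in F_{r_i}\big\}.$$
A product of subspaces means the span of the products of their elements. Put $S_J=\prod_{i\in J}S_i$.

**Lemma 3.** Let $E$ be connected. Then
$$\dim S_{[m]}=\ell+q(E),\qquad \dim S_J\ge\min(\ell,N_J+1)+q_J(E). \tag{4}$$
If $J,J'\subseteq[m]$ are disjoint and nonempty and $\ell\le N-N_J+1$, then
$$\dim S_{J'\cup J}\ge\dim S_{J'}+\dim S_J-1. \tag{5}$$

*Proof.* Put $P=S_{[m]}$. The functionals on $B$ that vanish on $P$ are the pairs $(h,c)\in g^\perp\times\mathbb K^E$ with $h+\sum_bc_b\varrho_b=0$. Since $M(E)\subseteq g^\perp$, the map $(h,c)\mapsto c$ is a bijection from these pairs onto $R(E)$. Thus $\dim P=\ell+|E|-\dim R(E)=\ell+q(E)$.

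The projection of $S_J$ to $B_0$ has dimension $\min(\ell,N_J+1)$. Its kernel contains the image of the kernel of the multiplication map $\otimes_{i\in J}F_{r_i}\to F_{N_J}$. The tensors that vanish on the latter kernel are exactly the Hankel tensors, so this image has dimension $q_J(E)$. This proves (4).

We prove (5) in three steps. A general element of $S_i$ is a unit of $B$. Since $\mathbb K$ is infinite, the units in a subspace that contains a unit cannot be covered by finitely many proper subspaces. In particular, they span it.

*Step 1. If $n=(n_0,0)$ and $naS_{[m]\setminus J}\subseteq P$ for a unit $a$, then $n=0$.*

The assumption on $\ell$ implies that $S_{[m]\setminus J}$ projects onto $B_0$. Hence $n_0B_0\times0\subseteq P$, and every $h\in M(E)$ vanishes on the ideal $n_0B_0$. If $n_0\ne0$, this ideal is generated by a divisor of $g$ of degree less than $\ell$. That divisor annihilates $M(E)$, contrary to the definition of $\ell$.

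*Step 2. The only idempotents $e\in B$ with $eP\subseteq P$ are $0$ and $1$.*

The second component of $e$ is the indicator of some $D\subseteq E$. Composition with multiplication by $e$ preserves the functionals that vanish on $P$. Thus $R(E)$ is closed under setting the coordinates outside $D$ to zero, and so $D=\emptyset$ or $D=E$. Replacing $e$ by $1-e$ if necessary, we have $e=(e_0,0)$. Step 1, with a unit $a\in S_J$, gives $e=0$.

*Step 3.* Put $S=S_J$ and $X=S_{J'}$, and suppose that $\dim SX\le\dim S+\dim X-2$. Fix a unit $a\in S$. Consider pairs of subspaces $(U,V)$ of $B$ with
$$1\in U,\qquad aX\subseteq V,\qquad UV\subseteq SX,\qquad \dim U+\dim V=\dim S+\dim X .$$
One such pair is $(a^{-1}S,aX)$. Choose a pair with $\dim U$ minimal. For every unit $x\in V$, the pair $(U\cap x^{-1}V,\ V+xU)$ has the same four properties, so minimality gives $xU\subseteq V$. The units span $V$, and therefore $UV\subseteq V$. The algebra $C$ generated by $U$ thus satisfies
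$$CaX\subseteq V\subseteq SX,\qquad \dim C\ge\dim U\ge2.$$

A nilpotent $n\in C$ has the form $(n_0,0)$. Multiplying $naX\subseteq SX$ by the remaining spaces $S_i$ and applying Step 1, we get $n=0$. So $C$ is a product of fields. It is not a single field, because a coordinate of $\mathbb K^E$ would then embed it in $\mathbb K$. Hence $C$ contains an idempotent $e\ne0,1$, and $eaX\subseteq SX$.

The algebra $B$ has finitely many idempotents. For each of them, the condition $eaX\subseteq SX$ is linear in $a$. Consequently one idempotent $e\ne0,1$ satisfies it for all $a\in S$. Then $eSX\subseteq SX$, so $eP\subseteq P$, contrary to Step 2. □

**Lemma 4.** Let $E$ be connected and short. Then its second factors span a space of dimension at most $q(E)+1$. If $M(E)\neq0$, then $q(E)\ge u(\ell(E))$.

*Proof.* Apply (5) with $J'=[j-1]$ and $J=\{j\}$ for $j=2,\dots,m$. This is allowed because $\ell\le r_1\le N-r_j$. By (4), $\dim S_1\ge\ell$, and we obtain
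$$q(E)\ge\sum_{i=2}^m(\dim S_i-1).$$
Every summand is nonnegative, and $\dim S_2$ is at least the dimension spanned by the second factors. Also $\dim S_i\ge\min(\ell,r_i+1)$ by (4). Both assertions follow. □

We call $E$ *critical* if it is connected and long and all its proper connected subfamilies are short. Every connected long family contains a critical one.

**Lemma 5.** A critical family $E$ is either a circuit, or it has a short connected subfamily $E_1$ with
$$q(E)=q(E_1)+|E\setminus E_1|-1.$$
In both cases $|E|\ge2$ and $\ell(E)\le\max(N/2+1,\,2r_2)$.

*Proof.* Singletons are short by Lemma 1(iv), so $|E|\ge2$. If $E$ is a circuit, apply Lemma 1(ii).

Otherwise, let $E_1$ be a maximal proper connected subfamily and put $Q=E\setminus E_1$. By maximality, every circuit that meets both $E_1$ and $Q$ contains $Q$. Let $D$ be such a circuit. Since $Q$ is a proper subset of $D$, no circuit lies in $Q$. Hence every circuit that avoids a fixed element of $Q$ lies in $E_1$.

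Any vector of $R(E)$ can be made zero at that element by subtracting a vector of $R(D)$. It follows that $R(E)=R(E_1)\oplus R(D)$. This gives the formula for $q(E)$, and also $M(E)=M(E_1)+M(D)$. Both $E_1$ and $D$ are proper and connected, hence short. The product of their minimal annihilators shows that $\ell(E)\le2r_2$. □

**Lemma 6.** Let $E$ be connected and long. If $q(E)<N-r_1$, then
$$q_{[j]}(E)\ge r_2+\dots+r_j-\varepsilon\qquad\text{for }j=2,\dots,m. \tag{6}$$
In particular, every connected long family satisfies $q(E)\ge N-r_1-\varepsilon$.

*Proof.* We use induction on $m$. We may replace $E$ by a critical subfamily.

Let $m=2$. By Lemma 1(iv), the second factors span a space of dimension $r_2+1$. If $E$ is a circuit, then $r_2+1\le|E|=q(E)+1$. Otherwise Lemmas 4 and 5 give
$$r_2+1\le q(E_1)+1+|E\setminus E_1|=q(E)+2.$$
Moreover $q(E)\ge1$, since $E$ is connected and $|E|\ge2$. Thus $q(E)\ge r_2-\varepsilon$.

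Let $m\ge3$ and $N'=N-r_m$. We use primes for objects formed after deleting the last factor of every $\varrho_b$. In particular, $q'=q_{[m-1]}(E)$. The deletion does not change $r_2$ or $\varepsilon$. Lemma 5 gives
$$r_m<\ell\le\max(N/2+1,2r_2)\le N'+1 .$$
So Lemma 3 applies with $J'=[m-1]$ and $J=\{m\}$. It gives $\ell+q(E)\ge(\ell+q')+(r_m+1)-1$, that is,
$$q(E)\ge q'+r_m. \tag{7}$$
In particular $q'<N'-r_1$. If some component of $E'$ is long, the induction hypothesis applied to it gives (6) for $j\le m-1$, and (7) gives (6) for $j=m$.

It remains to exclude the case where all components $E'_a$ of $E'$ are short. Let $g_a$ be the minimal annihilator of $M(E'_a)$. Join two indices $a$ if their forms $g_a$ have a nonconstant common factor. Call the connected parts of this graph *classes*. We show that there is only one class.

Take a circuit $D$ of $E$ and a nonzero $c\in R(D)$. Put $h=\sum_{b\in D}c_b\varrho_b\in H$. Let $D_a$ consist of the indices of $D$ that belong to $E'_a$, and let $\gamma_a$ be the minimal annihilator of $M(D'_a)$. By Lemma 1(iii) and (iv), $\gamma_a$ divides $g_a$ and $\deg\gamma_a\le|D_a|$. For a class $K$ put
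$$\Gamma_K=\operatorname{lcm}\{\gamma_a:a\in K\},\qquad T_K=\sum_{a\in K}\sum_{b\in D_a}c_b\varrho_b .$$
The forms $\Gamma_K$ are pairwise coprime. Their product $\Gamma$ satisfies
$$\deg\Gamma\le|D|\le q(E)+1\le N-r_1\le N'.$$

Insert a form $v\in F_{r_m}$ as the last argument of $h$. The result $h(\cdot,v)$ is a Hankel tensor in $m-1$ factors. Since $R(E')=\bigoplus_aR(E'_a)$, its part coming from $D_a$ lies in $M(D'_a)$. Hence $T_K(\cdot,v)$ is a Hankel tensor annihilated by $\Gamma_K$.

It follows that $h$ vanishes on $\Gamma F_{N'-\deg\Gamma}F_{r_m}=\Gamma F_{N-\deg\Gamma}$. By Lemma 1(i), $h=\sum_Kh_K$ with $h_K\in\Gamma_K^\perp\subseteq H$. For every $v$ we now have
$$\sum_KT_K(\cdot,v)=\sum_Kh_K(\cdot,v),$$
and both terms with index $K$ are annihilated by $\Gamma_K$. By Lemma 1(i) in degree $N'$, the spaces annihilated by the forms $\Gamma_K$ have a direct sum. Therefore $T_K=h_K\in H$ for every $K$. Since $D$ is a circuit, all of it belongs to one class. This holds for every circuit and $E$ is connected, so there is only one class.

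The same argument shows that $G=\operatorname{lcm}_a g_a$ annihilates the tensor $h$ of every circuit, and hence all of $M(E)$. So $G$ is nonconstant. As there is one class, every $g_a$ is nonconstant, and these forms can be ordered so that each one after the first shares a factor with an earlier one. Thus
$$r_2\le\ell-1\le\deg G-1\le\sum_a(\deg g_a-1).$$
Lemma 4, applied to the components $E'_a$, now gives
$$q'\ge\sum_{i=2}^{m-1}\sum_a\min(r_i,\deg g_a-1)\ge r_2+\dots+r_{m-1}.$$
By (7), $q(E)\ge N-r_1$, contrary to the assumption. □

### 3.2. An arbitrary function of a sum

**Theorem 1.** Let $m\ge2$, $r_1\ge\dots\ge r_m\ge1$, and let $f_0$ be nonconstant. Over $\mathbb K=\mathbb R$ or $\mathbb C$, with $\lambda$ computed over the same field,
$$\min\{\lambda,\sigma\}\ \le\ \operatorname{rank}(\psi_f)\ \le\ \min\{\lambda+\max(r_2-2,0),\ N+1\}.$$
The two bounds differ by at most $r_1$. Moreover, $\operatorname{rank}(\psi_f)=\lambda$ whenever both of the following conditions hold.

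(a) $\lambda\le\sigma$. This is automatic if $|\mathcal Y|\ge r_1+1+\varepsilon$.

(b) Some cover of least cost has $\dim M_a\in\{1,\ell(M_a)\}$ for all $a$. This is automatic if $r_2\le2$.

*Proof.* Let $E$ be a smallest family of rank-one tensors whose span contains $L$. Then $L\subseteq M(E)$. If $E$ has a long component, (3) and Lemma 6 give
$$|E|\ge(N-r_1-\varepsilon)+|\mathcal Y|=\sigma .$$

Suppose that all components $E_a$ are short. Keep the nonzero spaces among the $M_a=M(E_a)$, and let $\ell_a$ be their orders. Their sum contains $L$. By (3) and Lemma 4,
$$|E|\ge\sum_a\big(\dim M_a+u(\ell_a)\big).$$
If $\sum_a(\ell_a-1)<r_2$, these spaces form a cover, and $|E|\ge\lambda$. Otherwise $\sum_au(\ell_a)\ge N-r_1$. So, when all components are short,
$$|E|\ge\min\{\lambda,\ |\mathcal Y|+N-r_1\}. \tag{8}$$
This proves the lower bound.

The bound $N+1$ is Lemma 2 applied to $L$. For the other upper bound, take a cover of least cost. Its members satisfy $\dim M_a\le\ell_a\le r_2$. If $\dim M_a\in\{1,\ell_a\}$, Lemma 2 spans $M_a$ with as many tensors as $M_a$ costs. Otherwise $\ell_a\ge3$, and Lemma 2 needs $\ell_a-\dim M_a\le\ell_a-2$ additional tensors. If such members exist, the total excess is at most $\sum_a(\ell_a-1)-1\le r_2-2$. This proves the upper bound, and also the equality under (a) and (b).

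Finally, $N+1-\sigma=r_1+1+\varepsilon-|\mathcal Y|\le r_1$. This bounds the difference of the two bounds. Since $\lambda\le N+1$, it also gives the sufficient condition in (a). □

**Remark.** By [10, Theorem 6], the upper bounds remain valid when independent noise is applied to each parent. If the noise matrices are invertible, the noisy table has the same rank as $\psi_f$, so the lower bounds remain valid too.

### 3.3. Binary parents

**Theorem 2.** Let all $r_i=1$. For every nonconstant $f_0$, $\operatorname{rank}(\psi_f)$ is the least degree of an annihilator of $L$ that is a product of pairwise non-proportional linear forms over $\mathbb K$.

*Proof.* Here $\varepsilon=0$ and $|\mathcal Y|\ge2$, so Theorem 1 gives $\operatorname{rank}(\psi_f)=\lambda$. A cover consists of spaces $g^\perp$ with $g$ linear, each of cost one. Lemma 1(i) completes the proof. □

Thus, for binary parents, a minimal decomposition of the whole CPT can always be built from geometric sequences $(\alpha^t)_t$ and the sequence $I(t=m)$.

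### 3.4. Modular and saturated addition

In the rest of the paper, $\mathbb K=\mathbb R$ and $r_1=\dots=r_m=r$. Hence $N=mr$, and $u(\ell)=(m-1)(\ell-1)$ for $\ell\le r$.

**Theorem 3.** Let $c\ge0$, $n\ge1$ and $2\le c+n\le N+1$. Let $f_0(t)=t$ for $t<c$, and $f_0(t)=c+((t-c)\bmod n)$ for $t\ge c$. For parents with a common range, the real rank is
$$\operatorname{rank}(\psi_f)=\min\{N+1,\ c+n+(m-1)\kappa_0\},\qquad \kappa_0=\max(c-1,0)+\Big\lfloor\frac{n-1}2\Big\rfloor .$$

*Proof.* We have $|\mathcal Y|=c+n$ and $L=g^\perp$ for $g=z^c(z^n-w^n)$. Write $g$ as a product of pairwise coprime powers $\pi$ of irreducible real forms. Then $\sum_\pi(\deg\pi-1)=\kappa_0$. Lemma 2, applied either to $L$ or to all the spaces $\pi^\perp$, gives the upper bound.

The stated value is at most $\sigma$. If $|\mathcal Y|\ge r+2$, this holds because $\sigma\ge N+1$. Otherwise $\kappa_0\le|\mathcal Y|-2\le r-1$, because there are at least two factors $\pi$. Then $(m-1)\kappa_0\le N-r-1$.

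The stated value is also at most $\lambda$. Take a cover, let $g_a$ be the minimal annihilators of its members, and let $G$ be their lcm. The cost is at least $\deg G$, so we may assume that $\deg G\le N$. Then $g^\perp\subseteq G^\perp$ implies that $g$ divides every form in $GF_{N-\deg G}$, and hence divides $G$. So each $\pi$ divides some $g_a$, and $\sum_a(\deg g_a-1)\ge\kappa_0$. The cost is therefore at least $|\mathcal Y|+(m-1)\kappa_0$. Now apply Theorem 1. □

For $c+n\le r+1$, this is the known rank of iterated multiplication in $\mathbb R[z]/(g)$. See [13] for $m=2$ and [6, Proposition 3.5] for all $m$. The choice $c=N$, $n=1$ recovers the equality in [10, Theorem 3].

### 3.5. Monotone, threshold and exactly-$\tau$ functions

We use two classical facts about real forms.

**(D1)** *If $s$ consecutive coefficients vanish and lie between two nonzero coefficients, then the form has at least $s-1$ non-real roots, counted with multiplicity.*

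Set $w=1$ and apply Descartes' rule of signs for $z$ and for $-z$. Two successive nonzero coefficients at distance $j$ contribute at most $\min(j,2)$ sign changes in total. The sum of all these distances is the number of nonzero roots, and one distance is at least $s+1$.

**(D2)** *Let $d\ge1$, and let $Z\subseteq\{0,\dots,d\}$ contain no two consecutive integers. Then some product of $d$ pairwise non-proportional real linear forms has zero coefficients exactly at the positions in $Z$.*

Take $\sum_{j\notin Z}\pm\delta^{j^2}z^jw^{d-j}$ with alternating signs and small $\delta>0$. At $w=1$ and $|z|=\delta^{-2j}$, the term with index $j$ dominates. Two successive indices thus give a positive root, and also a negative root if they differ by two. These roots are distinct and exhaust the nonzero roots. The factors $z$ and $w$ occur at most once each.

**Lemma 7.** Suppose that $L$ contains $I(\cdot=\tau)$ with $r\le\tau\le N-r$, or $I(\cdot\ge\tau)$ with $r+1\le\tau\le N-r$. Then a cover with $\sum_a(\ell(M_a)-1)=\kappa$ costs at least $N+(m-4)\kappa$.

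*Proof.* Let the cover have $k$ members, and let $G$ be the lcm of their minimal annihilators. Its degree $d$ is at most $k+\kappa$. So the cost is at least
$$k+(m-1)\kappa\ge d+(m-2)\kappa .$$
The form $G$ has at most $2\kappa$ non-real roots, and $z$ and $w$ divide it at most $r$ times each. It suffices to show that $G$ has at least $N-d$ non-real roots when $d<N$.

In the first case, $G_j=0$ for $\tau-(N-d)\le j\le\tau$. The lowest nonzero coefficient has index at most $r\le\tau$. The highest has index at least $d-r\ge\tau-(N-d)$. So these $N-d+1$ zeros lie between nonzero coefficients, and (D1) applies.

In the second case, $G=(z-w)\tilde G$, because $L$ contains the constants. Since $G$ annihilates $I(\cdot\ge\tau)$, we have $\tilde G_j=0$ for $\tau-1-(N-d)\le j\le\tau-1$. The same argument applies to $\tilde G$. □

A *jump* of $f_0$ is an integer $\tau$ with $f_0(\tau-1)\ne f_0(\tau)$.

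**Theorem 4.** Let all $r_i=r$, and let $f_0$ be nondecreasing with a jump in $[r+1,N-r]$. Assume that $r=1$, or that $m\ge5$ and $|\mathcal Y|\ge r+2$. Then the real rank of $\psi_f$ is $N+1$ if two consecutive integers are jumps, and $N$ otherwise.

*Proof.* Here $\sigma\ge N+1$, so $\lambda\le\operatorname{rank}(\psi_f)\le N+1$. Note that $\kappa=0$ for every cover when $r=1$. By Lemma 7, $\lambda\ge N$, and a cover of cost $N$ has $\kappa=0$. Hence the rank is $N$ exactly when $L$ is annihilated by a product of $N$ pairwise non-proportional real linear forms.

The annihilators of degree $N$ are the nonzero forms $(z-w)\tilde G$ with $\tilde G_{\tau-1}=0$ at every jump $\tau$. If two jumps are consecutive, then $\tilde G$ is divisible by $z^2$ or $w^2$, or it has a non-real root by (D1). If no two jumps are consecutive, (D2) supplies a suitable $\tilde G$. We rescale $z$ so that $z-w$ does not divide it. □

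For a binary output and $r\ge2$, the next theorem needs a bound that exceeds $\sigma$ by one.

**Theorem 5.** Let all $r_i=r$, and let $f_0$ be the threshold function $I(t\ge\tau)$ or the exactly-$\tau$ function $I(t=\tau)$.

(i) Let $r=1$. The real rank of $\psi_f$ is $m$ for the threshold function with $2\le\tau\le m-1$, and for the exactly-$\tau$ function with $1\le\tau\le m-1$.

(ii) Let $r\ge2$, $m\ge4$ and $r+3\le\tau\le N-r-3$. For both functions, the real rank of $\psi_f$ is $(m-1)r+2$.

*Proof.* (i) The threshold function is covered by Theorem 4. For the exactly-$\tau$ function, Theorem 1 and Lemma 7 give rank at least $m$. Apply (D2) with $d=m$ and $Z=\{\tau\}$, and rescale $z$ so that $z-w$ is a factor. The resulting form annihilates $L$, and Theorem 2 gives rank at most $m$.

(ii) The space $L$ is spanned by $f_0$ and the constant sequence. By Lemma 2, these need at most $(N-r+1)+1$ rank-one tensors.

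Suppose that the span of a family $E$ with $|E|\le N-r+1$ contains $L$. Lemma 7 gives $\lambda\ge N$, so by (8) the family has a long component. Then (3) and Lemma 6 force $q(E)=N-r-1$ and $M(E)=L$. Let $E_0$ be a critical subfamily, and put $\ell=\ell(E_0)$.

We first show that $\ell\ge r+3$. The long space $M(E_0)\subseteq L$ contains a nonconstant sequence $h$. Put $\Delta(t)=h(t+1)-h(t)$. The last position $p$ with $\Delta(p)\ne0$ is $\tau-1$ or $\tau$, so $r+2\le p\le N-r-3$. An annihilator $g$ of $h$ of degree $d\le r+2$ would satisfy
$$\sum_jg_j\Delta(t+j)=0\qquad\text{for }0\le t\le N-1-d.$$
Let $j_0$ be the lowest index with $g_{j_0}\ne0$. The value $t=p-j_0$ lies in this range and gives $g_{j_0}\Delta(p)=0$, which is impossible.

By Lemma 5 and $m\ge4$, we have $\ell\le N-2r+1$. So Lemma 3 applies to $E_0$ with $J'=[m-2]$ and $J=\{m-1,m\}$. Since $q(E_0)<N-r$ and the ranges are equal, (6) holds for every ordering of the factors. Thus
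$$q_{J'}(E_0)\ge(m-3)r-1,\qquad q_J(E_0)\ge r-1 .$$
Also $\min(\ell,2r+1)\ge r+3$. Now (4) and (5) give
$$\ell+q(E_0)\ge\big(\ell+(m-3)r-1\big)+\big((r+3)+(r-1)\big)-1=\ell+N-r .$$
This contradicts $q(E_0)<N-r$. □

**Example 2.** For $m=4$, $r=3$ and $\tau=6$, the CPT of the exactly-$\tau$ function has real rank $11$. Together with Lemma 2, this shows that the slice $I(x_1+\dots+x_4=6)$ has real rank $10$. That is the value found for this tensor in [6, Theorem 2.4].

## 4. COMPARISON WITH THE NUMERICAL METHOD

In [10], the ranks of Boolean threshold and exactly-$\tau$ tables were estimated by accepting a decomposition once its squared error fell below $10^{-5}$. Table 2 compares those estimates with Theorem 5(i).

**Table 2.** Numerical estimates from [10] and exact real ranks.

| function | $m$ | $\tau$ | estimates | exact rank |
|---|---|---|---|---|
| threshold | 4 | 2, 3 | 3, 3 | 4 |
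| threshold | 5 | 2, 3, 4 | 3, 4, 3 | 5 |
| exactly-$\tau$ | 4 | 1, 2, 3 | 3, 4, 3 | 4 |
| exactly-$\tau$ | 5 | 1, 2, 3, 4 | 3, 4, 4, 3 | 5 |

A small error does not certify the rank, because a tensor can be a limit of tensors of smaller rank. For single slices, this effect is studied in [11]. For example,
$$I(t=1)=\lim_{\delta\to0}\frac{\delta^t-I(t=0)}{\delta}.$$
Hence the exactly-one CPT is a limit of tensors of rank at most three for every $m$, although its rank is $m$.

## 5. CONCLUSIONS

For every nonconstant function of a sum of at least two parents, we located the real and the complex rank of the CPT within $\max_i r_i$. The bounds are exact for binary parents, for parents with at most three states when the output has at least four, and whenever conditions (a) and (b) of Theorem 1 hold. For a common range, Theorems 3 to 5 give the real rank of several standard models in closed form, within the parameter ranges stated there.

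Two questions remain open. We have not found a general exact formula when (a) or (b) fails. We also give no efficient algorithm for $\lambda$, which over the reals requires finding recurrences with real roots.

## REFERENCES

[1] V. Beck and C. Lecouvey: Additive combinatorics methods in associative algebras. arXiv:1504.02287, 2015.

[2] F. J. Díez and S. F. Galán: An efficient factorization for the noisy MAX. Internat. J. Intelligent Systems *18* (2003), 165–177.

[3] M. Gałązka, J. Jung, and H. Moon: Simultaneous Waring problems for binary forms and the geometry of rational curves. arXiv:2611.32267, 2026.

[4] X.-D. Hou, K. H. Leung, and Q. Xiang: A generalization of an addition theorem of Kneser. J. Number Theory *97* (2002), 1–9.

[5] J. Li: Rank and border rank additivity of complex tensors with a Hankel summand. arXiv:2610.24982, 2026.

[6] J. Li: Rank additivity and Comon's conjecture for real Hankel tensors. arXiv:2611.13823, 2026.

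[7] B. Lovitz and F. Petrov: A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

[8] J. Nie and K. Ye: Hankel tensor decompositions and ranks. arXiv:1706.03631, 2017.

[9] J. Oxley: Matroid Theory. Second edition. Oxford University Press, Oxford 2011.

[10] P. Savicky and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 5, 747–764.

[11] J. Vomlel: Rank of tensors of $\ell$-out-of-$k$ functions: an application in probabilistic inference. Kybernetika *47* (2011), 3, 317–336.

[12] J. Vomlel and P. Tichavský: Probabilistic inference with noisy-threshold models based on a CP tensor decomposition. Internat. J. Approximate Reasoning *55* (2014), 4, 1072–1092.

[13] S. Winograd: Some bilinear forms whose multiplicative complexity depends on the field of constants. Math. Systems Theory *10* (1977), 169–180.

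[14] X. Zhang, Z.-H. Huang, and L. Qi: Comon's conjecture, rank decomposition, and symmetric rank decomposition of symmetric tensors. SIAM J. Matrix Anal. Appl. *37* (2016), 1719–1728.
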